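# Determinantal Point Processes Are Not Small Mixtures of Decomposable Circuits, Even with Negative Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable probabilistic circuits (PCs) and determinantal point processes (DPPs) both support exact marginal inference. Zhang, Holtzen and Van den Broeck showed that almost no L-ensemble has a small probabilistic sentential decision diagram, and asked whether general decomposable PCs, possibly with negative parameters, can do better. We prove that almost every L-ensemble on $n$ items requires decomposable PCs of size $n^{\Omega(\sqrt{\log n}/(\log\log n)^{3/4})}$, even with complex parameters. Moreover, writing it as a linear combination of polynomial-size decomposable PCs takes $2^{n^{1-o(1)}}$ terms, which is optimal up to the $o(1)$. Both bounds also hold for uniform spanning trees of the complete graph on $n$ vertices, and for explicit kernels arbitrarily close to the identity. This settles both problems left open by Zhang et al.

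## 1 INTRODUCTION

Few families of probabilistic models allow exact inference, and they owe it to different mechanisms. Probabilistic circuits (PCs) rely on *decomposability*: each product multiplies functions of disjoint variables. Determinantal point processes (DPPs) rely on identities between determinants (Kulesza and Taskar, 2012). *Can the first mechanism simulate the second?*

Zhang et al. (2020) gave three partial answers. Almost every L-ensemble is exponentially hard for probabilistic sentential decision diagrams (PSDDs). Some L-ensembles are exponentially hard for deterministic PCs. By a theorem of Martens and Medabalimi (2014), uniform spanning trees are hard for decomposable PCs with non-negative parameters. Zhang et al. then posed two questions:

- **(Q1)** Do negative parameters give small decomposable PCs for uniform spanning trees?
- **(Q2)** Do L-ensembles have small decomposable PCs, with parameters of either sign?

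Later work approached these questions from both sides. Chattopadhyay et al. (2022) strengthened the non-negative lower bound for spanning trees. On the other side, DPPs have small generating circuits (Zhang et al., 2021), and hence small signed PCs with tractable marginals (Agarwal and Bläser, 2024; Broadrick et al., 2024). Those PCs are not decomposable.

The difficulty is cancellation. Matrix rank handles signed circuits that follow one fixed tree over the variables (de Colnet and Mengel, 2021). Without that restriction it has given only nearly quadratic bounds (Alon et al., 2020), and small circuits can have full rank across every balanced cut (Raz and Yehudayoff, 2008).

The recent superpolynomial lower bounds for general arithmetic circuits, due to Anthropic and to OpenAI (see Raz, 2026), do not cover DPPs, which have small general circuits. One tool from that work is nevertheless useful here: the Euclidean pricing theorem of OpenAI (2026a,b). Raz (2026) applied it to non-commutative circuits, whose scopes are intervals in one order. Zhu et al. (2026) applied it to sums of ordered branching programs and tree tensor networks.

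We use the pricing theorem to answer (Q1) and (Q2) negatively, with no assumption on scopes, depth or parameters. We also show that mixing almost exponentially many circuits, each with its own structure, does not help.

Section 2 gives the background and Section 3 defines the mixture model. Section 4 states and proves the lower bounds, and Section 5 discusses what remains open. Routine proofs are in the appendix.

## 2 BACKGROUND

Logarithms are to base two. We identify an assignment to $X_1,\dots,X_n$ with the set $A\subseteq[n]$ of variables equal to one.

### 2.1 PROBABILISTIC REPRESENTATIONS

**Definition 1.** The *L-ensemble* of a real positive semidefinite $n\times n$ kernel $L$ is the distribution $\Pr(A)=\det(L_A)/\det(L+I)$, where $L_A$ is the principal submatrix indexed by $A$.

Let $\Gamma$ be the signed vertex–edge incidence matrix of a connected loopless multigraph $G$, with one row deleted. We will use the classical fact that, when $|A|=|V(G)|-1$,

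$$\det\big((\Gamma^T\Gamma)_A\big)=\begin{cases}1&\text{if $A$ is a spanning tree of $G$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 2.** A *PC* is a rooted directed acyclic graph of weighted sums and products, whose leaves are $X_i$, $1-X_i$ or constants. Weights and constants may be any complex numbers. The *scope* of a node is the set of variables occurring below it. A PC is *decomposable* if the children of each product have disjoint scopes. Its *size* is its number of nodes plus edges.

### 2.2 TENSORS AND THEIR PRICES

A *placed tensor* is a complex array in which each index is assigned a point of $\mathbb R^r$, called its *site*. Indices at the same site are read together as one index, and indices with a single value may be added or dropped. A *wire* of dimension $q$ is the $q\times q$ identity matrix. For a set $J$ of indices, $\operatorname{rank}_J(T)$ is the rank of $T$ as a matrix with row indices $J$.

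The *mean width* of a finite set $Y\subset\mathbb R^r$ is $\delta(Y)=\sqrt{2\pi}\,\mathbb E\max_{y\in Y}\langle\gamma,y\rangle$, where $\gamma$ is a standard Gaussian vector.

The following theorem is our only non-elementary ingredient. We use the form stated by Raz (2026, Definition 4.6 and Theorem 2).

**Theorem 1** (Euclidean pricing; OpenAI, 2026a,b). *For each $r$ there is a function $H$ on placed tensors, finite on non-zero tensors and with $H(0)=-\infty$, such that:*

- **(P1)** *$H(T\otimes T')=H(T)+H(T')$.*
- **(P2)** *Applying a linear map at each site does not increase $H$.*
- **(P3)** *A wire of dimension $q$ between $y$ and $y'$ has price $H=\|y-y'\|\log q$.*
- **(P4)** *If $T_1,\dots,T_k$ have the same format and placement, with site set $Y$, then $H(\sum_iT_i)\le\max_iH(T_i)+\delta(Y)\log k$.*
- **(P5)** *For a fixed format and placement, each set $\{T:H(T)\le\theta\}$ is Zariski closed.*

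We bound prices by routing wires through intermediate points. This construction is from OpenAI (2026b); see Raz (2026, Lemma 5.2).

**Lemma 1.** *Let $T\ne0$, and let its index $j$ have site $y_j$ and at most $n_j$ values. For any partition of the indices into blocks $J$, and any points $w_J\in\mathbb R^r$,*
$$H(T)\le\sum_J\Big(\|w_J\|\log\operatorname{rank}_J(T)+\sum_{j\in J}\|y_j-w_J\|\log n_j\Big).$$

## 3 A GENERAL DECOMPOSABLE MODEL

**Definition 3.** An *$(m,s)$-mixture* is a complex linear combination of $m$ decomposable PCs, each of size at most $s$. Such mixtures *represent* a distribution if its probability table is a limit of $(m,s)$-mixtures.

Exact representation is a special case. Taking $m=1$ covers PSDDs and sum-product networks. It also covers, with polynomial overhead, sums of squares of structured circuits (Loconte et al., 2025).

The *skeleton* $\mathcal S$ of a mixture is what remains when its coefficients, weights and constants are forgotten. Let $\mathcal V(\mathcal S)$ be the Zariski closure of the set of functions computed with skeleton $\mathcal S$. This set is closed under scaling, so normalizing constants do not matter.

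We record two facts.

1. For given $m$, $s$ and variables there are finitely many skeletons. Hence every represented distribution lies in some $\mathcal V(\mathcal S)$.
2. Fixing some variables maps $\mathcal V(\mathcal S)$ into $\mathcal V(\mathcal S')$, where $\mathcal S'$ has constant leaves in place of those variables. The skeleton $\mathcal S'$ does not depend on the values they receive.

## 4 BARRIERS FOR DECOMPOSABLE PCs WITH ARBITRARY PARAMETERS

Let $C$ be a sufficiently large absolute constant, and put
$$\varphi(s)=(\log s)^{2/3}(\log\log s)^{1/2},\qquad\Lambda(s)=2^{C\varphi(s)}.$$

**Definition 4.** For $n\ge4$, a pair $(m,s)$ is *small for $n$* if $\Lambda(s)\le n\le s$ and $m\le2^{n/\Lambda(s)}$.

### 4.1 SMALL MIXTURES REPRESENT ALMOST NO L-ENSEMBLE

**Theorem 2.** *For each $n\ge4$ there is a non-zero rational polynomial $P_n$ in the entries of a symmetric $n\times n$ matrix with the following property. If $L$ is a kernel with $P_n(L)\ne0$, and $(m,s)$ is small for $n$, then $(m,s)$-mixtures do not represent the L-ensemble of $L$.*

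Positive definite matrices form an open set of symmetric matrices, so $P_n(B^TB)$ is a non-zero polynomial in $B\in\mathbb R^{n\times n}$. The theorem therefore applies with probability one to $L=B^TB$ whenever $B$ has a density. It also applies whenever the entries of $B$ are algebraically independent over $\mathbb Q$. These cases include the kernels in the PSDD theorem of Zhang et al.

**Corollary 1.** *The following hold for every kernel with $P_n(L)\neq0$.*

1. *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$, the L-ensemble is not represented by mixtures of at most $2^{n^{1-\varepsilon}}$ decomposable PCs of size at most*
$$n^{c\sqrt{\log n}/(\log\log n)^{3/4}}.$$
*In particular, no single decomposable PC of this size represents it.*
2. *Mixtures of decomposable PCs of size $n^{O(1)}$ need $2^{n^{1-o(1)}}$ components.*

*Proof.* In the first case $\Lambda(s)\le n^\varepsilon$ if $c$ is small enough. In the second case $\Lambda(s)=n^{o(1)}$. ∎

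Every distribution is a mixture of $2^n$ point masses, so the second bound is optimal up to the $o(1)$.

Theorem 2 follows from the next statement, which we prove in Section 4.3.

**Proposition 1.** *Let $(m,s)$ be small for $n$. There is a connected loopless multigraph $G$ with $N\le n/2$ edges and the following property. For every skeleton $\mathcal S$ of an $(m,s)$-mixture on $N$ variables, the edges of $G$ can be labeled bijectively by the variables so that no function in $\mathcal V(\mathcal S)$ agrees with the spanning tree indicator of $G$ on all sets of $|V(G)|-1$ edges.*

*Proof of Theorem 2.* Fix a small pair and a skeleton $\mathcal S$ on $n$ variables. Set $X_i=0$ for $i>N$, and apply Proposition 1 to the resulting skeleton. Order the columns of $\Gamma$ by the labeling obtained, and let $L_0$ be $\Gamma^T\Gamma$ padded with zeros to size $n\times n$.

Write $f_L(A)=\det(L_A)$. By (1), $f_{L_0}\notin\mathcal V(\mathcal S)$. The variety $\mathcal V(\mathcal S)$ is defined over $\mathbb Q$, since it is the closure of the image of a polynomial map with integer coefficients. So some rational polynomial $R_{\mathcal S}$ vanishes on it but not at $f_{L_0}$.

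Let $P_n(L)$ be the product of the non-zero polynomials $R_{\mathcal S}(f_L)$ over the finitely many small pairs and skeletons. If $P_n(L)\ne0$, then $f_L$ lies in no $\mathcal V(\mathcal S)$. ∎

### 4.2 NO SMALL MIXTURES FOR SPANNING TREES

**Theorem 3.** *Let $\Gamma$ be the reduced incidence matrix of the complete graph $K_n$, and let $(m,s)$ be small for $n$. Then $(m,s)$-mixtures represent none of the following:*

1. *the uniform distribution over spanning trees of $K_n$;*
2. *the L-ensemble with kernel $\Gamma^T\Gamma$;*
3. *the L-ensemble with kernel $I+\lambda\Gamma^T\Gamma$, for any $\lambda>0$.*

Thus both bounds of Corollary 1 hold for these distributions, with $n$ the number of vertices. For spanning trees, $n^{n-2}$ point masses suffice, so the exponent $n^{1-o(1)}$ is again nearly optimal.

*Proof.* Fix a skeleton $\mathcal S$ and choose $N$ pairwise disjoint edges of $K_n$. Turn the leaves of all other edges into constant leaves. Proposition 1, applied to this skeleton, gives a bijection between the chosen edges and the edges of $G$.

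Define $\psi:V(K_n)\to V(G)$ by sending the two ends of each chosen edge to the two ends of its partner, and the remaining vertices anywhere. This map is onto. No chosen edge lies inside a fiber of $\psi$, because $G$ is loopless. Pick a spanning tree of each fiber and set its edges to one. Set all other unchosen edges to zero.

Contracting the fibers shows that a set of chosen edges completes this forest to a spanning tree of $K_n$ exactly when it corresponds to a spanning tree of $G$. A set of $|V(G)|-1$ chosen edges gives $n-1$ edges in total. Hence no function in $\mathcal V(\mathcal S)$ agrees with the spanning tree indicator of $K_n$ on all sets of $n-1$ edges. Together with (1), this proves parts 1 and 2.

For part 3, put $L=\Gamma^T\Gamma$. We have
$$\det\big((I+\lambda L)_A\big)=\sum_{A'\subseteq A}\lambda^{|A'|}\det(L_{A'}).$$
So $f_{I+\lambda L}$ arises from $f_L$ by applying an invertible $2\times2$ matrix to each variable. Multiply by factors $X_i+(1-X_i)$ so that the children of each sum have equal scopes and each root has full scope. The inverse matrices can then be applied at the leaves. This turns $(m,s)$-mixtures for $f_{I+\lambda L}$ into $(m,O(s^3))$-mixtures for $f_L$. Since $\varphi(O(s^3))=O(\varphi(s))$, part 3 follows from part 2 after enlarging $C$. ∎

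### 4.3 EVERY SKELETON MISSES SOME GRAPH

The graph $G$ consists of many copies of one gadget. In the gadget, the choice of one inserted edge, worth $2h$ bits, is tied to the choice of two deleted edges, worth $h$ bits each. A random labeling forces the circuit to handle most deleted edges in separate factors. An odd number of deleted edges cannot be balanced against inserted edges, and this imbalance lowers the price.

Randomizing against a fixed structure goes back to Raz (2009). The use of unequal alphabet sizes to force imbalance is inspired by Limaye et al. (2021).

**Parameters.** For a small constant $c_0$ and a large constant $C_0$, set
$$h=\lceil C_0\varphi(s)\rceil,\qquad q=2^h,\qquad M=h^2,\qquad r=2^{10}M,$$
$$b=\Big\lfloor\frac{c_0\sqrt h}{(\log h)^{3/4}}\Big\rfloor,\qquad\ell=\Big\lfloor\frac n{4rq^2}\Big\rfloor,\qquad d=r\ell.$$
Let $\delta$ be the mean width of $\{\pm e_1,\dots,\pm e_r\}$, and let $\sigma=O(s^2)$ be the node bound in Lemma 3 below. Appendix A.1 checks that $b\ge2$, $\delta\ge2$, and

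$$\frac h{16b^2}\ge1+6\log(2M)+3\delta\log(32r),\tag{2}$$
$$\log\sigma\le\frac{bh}{48},\tag{3}$$
$$\max\Big\{\log m,\ \frac{3d}M\log\sigma,\ r\log(2\ell+2)\Big\}\le\frac d{4\delta}.\tag{4}$$

**The graph.** A *gadget* has two paths $u_0,\dots,u_q$ and $u'_0,\dots,u'_q$ with $u_0=u'_0$ and $u_q=u'_q$, which form a cycle. It also has $q^2$ *chords* $u_ku'_l$, for $1\le k\le q$ and $0\le l\le q-1$. Its edges fall into three *groups*: the first path, the second path, and the chords.

Let $G$ consist of $d$ gadgets glued at $u_0$. It has $N=d(q^2+2q)\le n/2$ edges. Give the gadgets colors $a\in[r]$, with $\ell$ gadgets of each color.

Declare once and for all that $dq^2$ of the $N$ variables are *heavy* and the other $2dq$ are *light*. A *labeling* matches heavy variables with chords and light variables with path edges. For a function $f$ of the variables, define
$$\hat f(z)=\sum_{U\subseteq[N]}f\big(U\,\triangle\,\{\text{light variables}\}\big)\prod_{i\in U}z_i.$$
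Thus $U$ lists the inserted chords and the deleted path edges. The polynomial $\hat f$ does not depend on the labeling.

Given a labeling, call $U$ a *transversal* if it contains exactly one edge from each of the $3d$ groups. Let $U_a^+$ be its chords of color $a$ and $U_a^-$ its path edges of color $a$. Each of these takes $q^{2\ell}$ values.

For a polynomial $g$, let $T(g)$ be the tensor of its coefficients on transversals. Place the index $U_a^+$ at $e_a$ and the index $U_a^-$ at $-e_a$. We say that the corresponding variables and groups *belong* to these sites. The tensor $T(\hat f)$ is linear in $f$, and it reads $f$ only on sets of $d(2q-1)=|V(G)|-1$ edges.

**Lemma 2.** *If $f$ is the spanning tree indicator of $G$, then $H(T(\hat f))=4hd$.*

*Proof.* In one gadget, delete $u_{i-1}u_i$ and $u'_{j-1}u'_j$, which splits the cycle into two arcs. Put $\alpha_k(i)=\mathbf 1[i\le k]$ and $\beta_l(j)=\mathbf 1[j>l]$. The chord $u_ku'_l$ joins the two arcs exactly when $\alpha_k(i)=\beta_l(j)$. So the gadget contributes the $q^2\times q^2$ matrix
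$$W_{(k,l),(i,j)}=1-\alpha_k(i)-\beta_l(j)+2\alpha_k(i)\beta_l(j).$$

Since $\alpha_q=\beta_0=1$, the rows $(q,0)$, $(k,0)$ and $(q,l)$ are $1$, $\alpha_k$ and $\beta_l$. The row space therefore contains every product $\alpha_k\beta_l$. The $\alpha_k$ and the $\beta_l$ are each a basis of $\mathbb C^q$, so $W$ is invertible.

The tensor $T(\hat f)$ is the product of $d$ copies of $W$. Up to an invertible local map, each copy is a wire of dimension $q^2$ and length 2. Now apply (P1)–(P3). ∎

For example, when $q=2$ the rows of $W$ are $1100$, $0110$, $1111$ and $0101$.

**Splitting the mixture into products.** Give each light variable mass $1/q$ and each heavy variable mass $1/q^2$. The total mass is $3d$. Below, an *arithmetic circuit* has variables $z_i$ or constants at its leaves, and weighted sums and products of fan-in at most two.

The next lemma is a weighted form of a standard decomposition (Martens and Medabalimi, 2014; Kumar et al., 2019).

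**Lemma 3.** *There is $\sigma=O(s^2)$ for which the following holds. The skeleton $\mathcal S$ determines a list of at most $m\sigma^{3d/M}$ partitions of $[N]$. Each has at most $3d$ parts, and each part has mass at most $2M$. For every $f$ computed with skeleton $\mathcal S$, the polynomial $\hat f$ is a sum with one term $g_1\cdots g_k$ for each listed partition $(S_1,\dots,S_k)$. Here $g_i$ has an arithmetic circuit over the variables $S_i$ with at most $\sigma$ nodes.*

For a listed partition, let $o_a(U_a^-)$ be the number of parts containing an odd number of elements of $U_a^-$.

**Lemma 4.** *There is a labeling such that, for every listed partition, at most a $2^{-d}$ fraction of the tuples $(U_1^-,\dots,U_r^-)$ satisfy $\sum_ao_a(U_a^-)<d$.*

*Proof.* Label the chords arbitrarily and the path edges uniformly at random. Fix a partition, and fix one edge from each path. Reveal the labels of these $2d$ edges one at a time. Call a step a *collision* if its label lies in the same part as an earlier label of the same color.

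Earlier labels of that color occupy fewer than $2\ell$ parts, and each part has at most $2Mq$ light variables. At least $2dq-2d\ge dq$ labels remain. So, conditionally on the past, a collision has probability at most
$$\frac{2\ell\cdot2Mq}{dq}=\frac{4M}r=2^{-8}.$$

If there are $\kappa$ collisions, then at least $2d-2\kappa$ pairs (color, part) receive exactly one label. Thus $\sum_ao_a<d$ requires more than $d/2$ collisions. This has probability at most $2^{2d}(2^{-8})^{d/2}=2^{-2d}$.

By (4), the list has at most $2^d$ entries. The sum over the list of the exceptional fractions therefore has expectation at most $2^{-d}$. Some labeling makes this sum at most $2^{-d}$. ∎

Fix such a labeling from now on.

**Pricing one product.** We expand each factor by parse tree shapes, as is usual for non-commutative circuits (see Lagarde et al., 2019). Write $|\tau|$ for the number of leaves of an ordered full binary tree $\tau$. The empty tree accounts for the constant term.

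**Lemma 5.** *Let $g$ have an arithmetic circuit over the variables $S$ with at most $\sigma$ nodes. Then*
$$g=\sum_\tau\ \sum_{x\in S^{|\tau|}}Q_\tau(x)\,z_{x_1}\cdots z_{x_{|\tau|}},$$
*where the tensor $Q_\tau$ has one index per leaf of $\tau$. If $Q_\tau\ne0$, the leaves of $\tau$ can be partitioned into blocks $J$ of size at most $b^2$ such that*
$$\sum_J\log\operatorname{rank}_J(Q_\tau)\le\frac{4|\tau|\log\sigma}{b^2}.$$

The following lemma is the main step.

**Lemma 6.** *Every term $g=g_1\cdots g_k$ from Lemma 3 satisfies*
$$H(T(g))\le4hd-d+\delta r\log(2\ell+2).$$

*Proof.* Split the entries of $T(g)$ according to the vector $o=(o_a(U_a^-))_a\in\{0,\dots,2\ell\}^r$:
$$T(g)=T_{\mathrm{odd}}+\sum_{o:\ \sum_ao_a<d}T_o.$$
Here $T_{\mathrm{odd}}$ collects all entries with $\sum_ao_a\ge d$. There are at most $(2\ell+2)^r$ summands. By (P4), it suffices to bound the price of each by $4hd-d$.

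*Step 1: the tensors $T_o$.* Prescribing $o$ restricts each index $U_a^-$ separately. By Lemma 4, the product of the sizes of these restricted ranges is at most $q^{2d}2^{-d}$. The corresponding product for the indices $U_a^+$ is $q^{2d}$. Lemma 1 with a single block at the origin gives $H(T_o)\le4hd-d$.

*Step 2: expanding $T_{\mathrm{odd}}$.* Apply Lemma 5 to each $g_i$, obtaining tensors $Q_{i,\tau}$. A *pattern* consists of trees $\tau_1,\dots,\tau_k$ and a site $y_j$ for each of their leaves $j$, with exactly $\ell$ leaves at each $e_a$ and $2\ell$ leaves at each $-e_a$. There are $3d$ leaves in all, and $k\le3d$. Counting tree sizes, tree shapes and sites, the number of patterns is at most
$$2^{6d}\cdot4^{3d}\cdot(2r)^{3d}=(32r)^{3d}.$$

The tensor $Q$ of a pattern is $\bigotimes_iQ_{i,\tau_i}$, with the index of each leaf $j$ of $\tau_i$ placed at $y_j$ and restricted to the variables of $S_i$ that belong to $y_j$.

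At each site, apply the following linear map to $Q$. A tuple of variables is sent to the set it forms if it has exactly one variable from each group of that site, and to zero otherwise. Summing the images over all patterns gives $T(g)$.

On the support of such an image, $|S_i\cap U_a^-|$ equals the number of leaves of $\tau_i$ at $-e_a$. Hence $T_{\mathrm{odd}}$ is the sum of the images of those patterns in which this number is odd for at least $d$ pairs $(i,a)$. Fix such a pattern with $Q\ne0$.

*Step 3: imbalance of the blocks.* Partition the leaves of each tree as in Lemma 5. Neither restricting index ranges nor tensoring with the other factors increases the rank across a block. Therefore
$$\sum_J\log\operatorname{rank}_J(Q)\le\frac{12d\log\sigma}{b^2}.\tag{5}$$

Put $\omega_j=2$ if $y_j$ is some $e_a$, and $\omega_j=1$ if it is some $-e_a$. Then $\sum_j\omega_j=4d$. Since parts have mass at most $2M$, index $j$ has at most $2Mq^{\omega_j}$ values. Define
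$$F_J=\sum_{j\in J}\omega_jy_j\in\mathbb Z^r.$$

Let $\nu_J$ be the number of colors $a$ for which $J$ has an odd number of leaves at $-e_a$. For each such color, coordinate $a$ of $F_J$ is odd. Since $\nu_J\le|J|\le b^2$, we get $\|F_J\|\ge\sqrt{\nu_J}\ge\nu_J/b$.

If a tree has an odd number of leaves at $-e_a$, then so does one of its blocks. Thus $\sum_J\nu_J\ge d$, and
$$\sum_J\|F_J\|\ge d/b.\tag{6}$$

*Step 4: moving the blocks.* Let $\eta=1/(4b)$. Choose $w_J$ of length $\eta$ in the direction of $F_J$, or in any direction if $F_J=0$. Because $y_j$ is a unit vector,
$$\|y_j-w_J\|\le\frac{1+\|y_j-w_J\|^2}2=1-\langle y_j,w_J\rangle+\frac{\eta^2}2.$$
Also $\|y_j-w_J\|\le2$. Lemma 1, followed by (5), (6) and (3), gives
$$\begin{aligned}
H(Q)&\le\frac{12d\eta\log\sigma}{b^2}+h\Big(4d-\eta\sum_J\|F_J\|+2d\eta^2\Big)+6d\log(2M)\\
&\le\frac{hd}{16b^2}+4hd-\frac{hd}{4b^2}+\frac{hd}{8b^2}+6d\log(2M)\\
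&=4hd-\frac{hd}{16b^2}+6d\log(2M).
\end{aligned}$$

By (P2) and (P4), applying the site maps and summing over patterns adds at most $3d\delta\log(32r)$. Inequality (2) now gives $H(T_{\mathrm{odd}})\le4hd-d$. ∎

*Proof of Proposition 1.* Use the labeling from Lemma 4, which depends only on $\mathcal S$. Let $f$ be computed with skeleton $\mathcal S$. By Lemmas 3 and 6, (P4) and (4),
$$H(T(\hat f))\le4hd-d+\delta\Big(r\log(2\ell+2)+\log m+\frac{3d}M\log\sigma\Big)\le4hd-\frac d4.$$
The map $f\mapsto T(\hat f)$ is linear, so by (P5) this bound holds on all of $\mathcal V(\mathcal S)$.

If $f$ agrees with the spanning tree indicator on all sets of $|V(G)|-1$ edges, then $H(T(\hat f))=4hd$ by Lemma 2. Hence $f\notin\mathcal V(\mathcal S)$. ∎

## 5 PERSPECTIVES

Theorem 3 answers (Q1) and Theorem 2 answers (Q2). DPPs have polynomial-size generating circuits, so those circuits are superpolynomially more succinct than decomposable PCs even when the latter may subtract. A tractable model that contains DPPs must therefore go beyond decomposability. Negative parameters, complex parameters and very large mixtures are not enough.

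Our results have two limitations, each of which leaves a question open.

1. The bound on the number of components is nearly optimal, but the bound for a single circuit is far below the $2^{n-1}$ known for PSDDs. Does almost every L-ensemble require single decomposable PCs of size $2^{n^{\Omega(1)}}$?
2. We exclude exact representation and approximation to arbitrary precision. Do the bounds persist when a fixed total variation error is allowed?

## A LEMMAS AND PROOFS

We use one fact from linear algebra twice. Let $J_1,\dots,J_t$ be disjoint sets of indices of a tensor $T$, and let $E_i$ be the column space of $T$ with row indices $J_i$. Projections onto the $E_i$ act on different indices, and each fixes $T$. So $T$ lies in $E_1\otimes\dots\otimes E_t$ tensored with the space of the remaining indices. In particular,
$$\operatorname{rank}_{J_1\cup\dots\cup J_t}(T)\le\prod_i\operatorname{rank}_{J_i}(T).\tag{7}$$

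### A.1 THE PARAMETERS

The site set contains two points at distance 2, so $\delta\ge2$. The standard bound on Gaussian maxima gives $\delta\le2\sqrt{\pi\ln(2r)}=O(\sqrt{\log h})$.

The right side of (2) is $O((\log h)^{3/2})$, and its left side is at least $(\log h)^{3/2}/(16c_0^2)$. Fix $c_0$ small enough that (2) holds.

Next take $C_0$ large. Since $h\ge C_0$, this makes $h$ large and $b\ge2$. We have $\log h=O(\log C_0\cdot\log\log s)$, so
$$bh=\Omega\Big(\frac{h^{3/2}}{(\log h)^{3/4}}\Big)=\Omega\Big(\frac{C_0^{3/2}}{(\log C_0)^{3/4}}\log s\Big).$$
As $\log\sigma=O(\log s)$, this gives (3).

Finally take $C\ge6C_0$, so that $n\ge\Lambda(s)\ge8^h$. Then $\ell\ge\lfloor2^h/(4r)\rfloor\ge1$ and $n\le8q^2d$. After multiplication by $\delta/d$, the three quantities in (4) are at most
$$\frac{8\delta}{2^h},\qquad\frac{\delta b}{16h},\qquad\frac{\delta\log(2\ell+2)}\ell,$$
respectively. Each is below $1/4$ for large $h$.

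### A.2 PROOF OF LEMMA 1

Choose a basis $(\phi_{J,i})_i$ of the column space of each block $J$. By the fact above, there are coefficients $c$ such that
$$T(x)=\sum_{(i_J)_J}c\big((i_J)_J\big)\prod_J\phi_{J,i_J}(x_J).$$

For each block $J$, take a wire of dimension $\operatorname{rank}_J(T)$ from the origin to $w_J$. For each $j\in J$, take a wire carrying index $j$ from $w_J$ to $y_j$. Contract the wire ends at the origin against $c$, and the ends for block $J$ at $w_J$ against $\phi_{J,i}(x_J)$. These are linear maps at sites, and the result is $T$. The bound follows from (P1)–(P3). ∎

### A.3 PROOF OF LEMMA 3

Treat the $m$ components separately, absorbing each mixture coefficient into its component.

*From the PC to an arithmetic circuit.* For each node, form the polynomial $\hat f$ of its function over its own scope. A variable leaf becomes $z_i$ or $1$, and a product remains a product. At a sum, multiply each child by $\prod(1+z_i)$ over the variables in the scope of the sum that the child lacks. Do the same at the root for variables outside its scope.

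After reducing fan-in to two, we have an arithmetic circuit with $O(sN)$ nodes. This is at most $\sigma=O(s^2)$. Its products have children with disjoint scopes, and its graph depends only on $\mathcal S$.

*Splitting off one factor.* Consider any decomposable arithmetic circuit with at most $\sigma$ nodes over a variable set $X$ of mass greater than $2M$. We claim that its output is a sum of at most $\sigma$ products $gg'$. In each product, $g$ is over a set $S\subset X$ with mass in $(M,2M]$, and $g'$ is over $X\setminus S$. Both have decomposable circuits with at most $\sigma$ nodes.

Suppose the scope of the root has mass greater than $M$. Choose a lowest node $v$ with that property. It is not a leaf, and its scope $S$ has mass at most $2M$. Let $g$ be its polynomial. No product has $v$ below both children, so the output is $gg'+g''$. Here $g''$ is computed by replacing $v$ with a zero leaf.

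To compute $g'$, replace $v$ with the constant one, and at every sum above $v$ delete the edges that do not lead to $v$. Every variable still reachable from the root lies below a product's child whose sibling leads to $v$. By decomposability it lies outside $S$. So $gg'$ has the required form.

Repeat on $g''$, whose circuit has fewer internal nodes. After at most $\sigma-1$ rounds, the scope of the root has mass at most $M$. Enlarge this scope within $X$ to a set with mass in $(M,2M]$ and take $g'=1$. This gives one last product and proves the claim.

*Iterating.* Apply the claim recursively to each $g'$ until the remaining variables have mass at most $2M$. Each step removes mass greater than $M$, so the depth of the recursion is at most $3d/M$. We obtain at most $\sigma^{3d/M}$ products per component, each with at most $3d/M+1\le3d$ factors. All choices were made using only the graph of the circuit. ∎

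### A.4 PROOF OF LEMMA 5

Let $c_v$ be the constant term of the polynomial at node $v$. For non-empty trees $\tau$, define $Q_{v,\tau}$ as follows.

- At a leaf $z_x$, it is the basis vector of $x$ if $|\tau|=1$, and zero otherwise.
- At a constant leaf, it is zero.
- At a sum, it is the corresponding linear combination of the children's tensors.
- At a product $v=v'v''$, if $\tau$ has left and right subtrees $\tau'$ and $\tau''$, put
$$Q_{v,\tau}=c_{v''}Q_{v',\tau}+c_{v'}Q_{v'',\tau}+Q_{v',\tau'}\otimes Q_{v'',\tau''}.$$
The last term is omitted when $|\tau|=1$.

By induction over the circuit, the tensors at the root, together with its constant term, give the stated expansion.

Let $E_\tau$ be the span of the $Q_{v,\tau}$ over all nodes $v$, so that $\dim E_\tau\le\sigma$. A second induction over the circuit gives $E_\tau\subseteq E_{\tau'}\otimes E_{\tau''}$. Iterating this inclusion shows that $Q_\tau$ has rank at most $\sigma$ across the set of leaves below any node of $\tau$.

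Now form the blocks. While more than $b^2/2$ leaves are unassigned, mark a lowest node of $\tau$ with more than $b^2/2$ unassigned leaves below it, and make those leaves a block. This block has at most $b^2$ leaves. Any leaves left at the end form a final block. At most $2|\tau|/b^2$ nodes are marked.

The complement of a marked node's block is a disjoint union of the leaves outside its subtree and the leaf sets of its highest marked proper descendants. The complement of the final block is the disjoint union of the leaf sets of the highest marked nodes. Rank is unchanged by complementing the row indices. So by (7), each marked node contributes at most $\log\sigma$ to each of at most two blocks. The total is at most $4|\tau|\log\sigma/b^2$. ∎
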